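# Hub-Based Platoon Formation in Long Corridors: Tight Limits on the Value of Arrival Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much arrival information can improve platoon release policies in a long hub-corridor. We use the model of Johansson, Nekouei, Sun, Johansson and Mårtensson with its piecewise-linear reward. We assume identical hubs, deterministic travel times, i.i.d. light-tailed arrivals, and a fixed exit probability strictly between zero and one. The number of hubs and the horizon tend to infinity first. The best fixed release period $N$, taken to be an integer, is then large. Savings are measured against a fixed timetable, per hub and time step, in units of the waiting cost. We prove three results. Without advance information, the best saving tends to zero, however much the hubs communicate. If each hub knows all future arrivals at itself and upstream, the best saving tends to an explicit constant, which a simple holding rule approaches. If each hub also knows the arrivals at the next $K-1$ hubs, and $K$ is large, the best saving has order $\log^{3/2}\min\{K,N\}$. Consequently, the optimal decentralized loss exceeds the clairvoyant loss by a factor $1+\Theta(N^{-1}\log^{3/2}N)$.

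## I. Introduction

### A. Motivation

A truck that waits at a hub can join a longer platoon and save fuel, but waiting costs driver time. A coordinator who knows the coming arrivals can choose better departure times. Carriers may be unwilling to disclose their schedules, so it matters how much this knowledge is worth.

Johansson et al. [1] compare decentralized, distributed and centralized release policies by simulating three hubs, and find reward gaps of up to 8%. Each of their policies optimizes one hub at a time. The comparison therefore does not bound what a better policy could gain for the corridor as a whole. We prove such bounds and construct policies that match them.

### B. Related work

Optimal release rules for one hub with random arrivals are derived in [2], [3]. In [1], threshold policies are shown to maximize a hub's own reward in two cases: its arrivals are independent, or its predecessor has independent arrivals and acts optimally. The joint problem for the corridor is posed there but not solved. Holding a loaded vehicle for late passengers is a familiar trade-off in public transport [4], and our holding rule is of this type.

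Related guarantees exist for online aggregation with Poisson arrivals. Mari et al. [5] give a constant ratio between online and clairvoyant expected costs on trees. Lu et al. [6] obtain a ratio below 2.111 for general resource sets, and characterize the optimal ratio for a single resource at every load. In these models a request uses its whole path at one instant, whereas a truck can wait at each hub on its route. Christou et al. [7] study lookahead in a different batching model. To our knowledge, no earlier result determines the value of information in a corridor.

The exponent $3/2$ comes from the $\log^{3/4}$ law for up-right matching, due to Shor [8], Leighton and Shor [9], and Rhee and Talagrand [10]; see also [11]. Lemmas 1 and 2 are lattice versions of that law. Their proofs use the multiscale ideas of those papers and of [12], [13], and are included because we need them for general arrival distributions. The new step is to reduce arbitrary corridor policies to this problem.

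### C. Contributions

Under the assumptions of Section II, for long corridors and large $N$, we show the following.

- A fixed timetable is optimal, up to a vanishing additive error, among all policies that do not anticipate a hub's own arrivals. This includes the decentralized and distributed policies of [1].
- With the information used by the centralized policy of [1] and an unrestricted planning horizon, the best saving converges to the expected maximum of a random walk.
- An unbounded saving is possible with information about downstream hubs. Its order is $\log^{3/2}\min\{K,N\}$ for a large information range $K$, including full clairvoyance.

The bounds on the saving allow partial releases, randomization, and advance knowledge of where every truck exits.

### D. Outline

Section II gives the model. Section III treats the information structures of [1], and Section IV treats downstream information. Section V concludes. The proofs are in the appendices.

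## II. System model

There are $H$ hubs and $T$ time steps. Travel times are deterministic. We shift the clock of each hub by its travel time from hub 1, so a platoon released from hub $h$ at step $t$ reaches hub $h+1$ at step $t$. Hubs start empty and release all their trucks at step $T$.

The numbers $X_t^h$ of trucks joining the corridor are i.i.d. copies of a nonnegative integer variable $X$. It has mean $\lambda>0$ and variance $\sigma^2>0$, and $\mathrm E e^{sX}<\infty$ for some $s>0$. Between consecutive hubs, each truck exits with probability $l\in(0,1)$. Put $p=1-l$. We represent exits by an array of i.i.d. *marks*, independent of the arrivals. A truck's mark is the number of further hubs it would visit, and it is at least $j$ with probability $p^j$.

A hub that holds $n$ trucks and releases $u$ of them earns the reward of [1],
$$
b\max(0,u-1)-c(n-u)=bu-\big[b\mathbf 1_{u>0}+c(n-u)\big]. \tag{1}
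$$
The sum of the terms $bu$ does not depend on the policy. Maximizing the total reward is thus the same as minimizing the total *loss*, the sum of the bracketed terms.

Define
$$
N=\sqrt{2b/(c\lambda)},\qquad \beta_*=\lambda p/l .
$$
We assume that $N$ is an integer. The number $\beta_*$ is the rate of through traffic far along the corridor. The distribution of $X$ and the probability $l$ stay fixed as $N$ grows.

Under the *timetable*, every hub releases all its trucks at the multiples of $N$. Through trucks never wait, and the long-run loss per hub and step is at most
$$
b/N+c\lambda(N-1)/2=c\lambda(N-\tfrac12).
$$
The *saving* of a class $\Pi$ of policies is
$$
\Gamma(N)=\lambda(N-\tfrac12)-\liminf_{H,T\to\infty}\ \inf_{\Pi}\frac{\mathrm E[\text{loss}]}{cHT}. \tag{2}
$$
All results also hold with the upper limit in (2).

A policy may use the arrivals, the marks and shared random numbers, subject to one of the following restrictions.

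- In $\Pi_{\rm on}$, the decisions of hub $h$ up to step $t$ do not depend on $X_u^h$ for $u>t$.
- In $\Pi_K$, where $K\ge1$, the decisions of hub $h$ do not depend on arrivals at hubs $h+K,h+K+1,\dots$.
- In $\Pi_\infty$, there is no restriction.

We write $\Gamma_{\rm on}$, $\Gamma_K$ and $\Gamma_\infty$ for the corresponding savings.

*Remark.* The class $\Pi_{\rm on}$ contains every causal policy, with any communication between hubs. In particular, it contains the decentralized and distributed policies of [1]. The centralized policy of [1] uses the future joining and through arrivals of the hub itself. It belongs to $\Pi_1$ for every planning horizon.

## III. Limits on decentralized, distributed and centralized policies

### A. Without advance information

**Theorem 1.** *In the model of Section II, $\Gamma_{\rm on}(N)\ge0$, and $\Gamma_{\rm on}(N)\to0$ as $N\to\infty$.*

*Proof:* See Appendix E.

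The loss per hub and step grows like $c\lambda N$, while the error in Theorem 1 tends to zero without being divided by $N$. In this regime, no threshold rule, state estimator or exchange of release decisions gains a fixed amount over the timetable.

### B. With advance information

Let $A_d$ be a random walk with increments distributed as $X$, with $A_0=0$. For $1\le L\le\infty$, define
$$
\gamma_L=\mathrm E\sup_{0\le d\le L}\Big(A_d-\frac{\lambda d}{l}\Big)=\sum_{d=1}^{L}\frac1d\,\mathrm E\Big(A_d-\frac{\lambda d}{l}\Big)^{+}.
$$
The second equality is the Kac–Spitzer identity [14]. By Kingman's inequality [15], a random walk with drift $-\beta<0$ and increment variance $\sigma^2$ has expected supremum at most $\sigma^2/(2\beta)$. Since $\lambda/l=\lambda+\beta_*$, we have $\gamma_\infty\le\sigma^2/(2\beta_*)$.

**Theorem 2.** *In the model of Section II, the following statements hold as $N\to\infty$.*

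- *$\Gamma_1(N)\to\gamma_\infty$.*
- *For each fixed finite $L$, a saving of at least $\gamma_L-o(1)$ is attainable when each hub observes only the clock, the platoons that reach it, and its own joining arrivals for the next $L$ steps.*

*Proof:* See Appendices C and E.

The policy holds an arriving platoon for the number of steps $d\le L$ that maximizes the number of trucks joining in those steps minus $\lambda d/l$. Occasional hubs return the platoons to a regular spacing.

For Poisson arrivals, $\gamma_\infty\le l/(2(1-l))$. At the value $l=0.5$ used in [1], the limiting saving is at most the waiting cost of half a truck per hub. The constant is nondecreasing in $l$. This agrees qualitatively with [1], where the largest gap occurs at a high exit probability.

## IV. Limits on policies with downstream information

**Theorem 3.** *In the model of Section II, there are positive constants $C_1,C_2,K_0$, depending only on $l$ and the distribution of $X$, such that*
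$$
C_1\log^{3/2}\min\{K,N\}\ \le\ \Gamma_K(N)\ \le\ C_2\log^{3/2}\min\{K,N\}
$$
*for all $N\ge K_0$ and $K_0\le K\le\infty$.*

*Proof:* See Appendices C and E.

The exponent can be understood as follows. Relative to the timetable, a platoon can be delayed at a hub but cannot be advanced. Its cumulative delay is therefore a nondecreasing staircase along the corridor. Each truck under the staircase catches this platoon and saves about $N$ steps of waiting. A well-chosen staircase that rises by $D$ over $k$ hubs covers an excess of order $\sqrt{kD}\log^{3/4}k$ arrivals. The through trucks lose about $\beta_*ND$ steps. The best choice of $D$ has order $k\log^{3/2}k$.

The timetable is decentralized, and every decentralized policy belongs to $\Pi_{\rm on}$. Theorems 1 and 3 therefore give, for the long-run losses in (2),
$$
\frac{\text{optimal decentralized loss}}{\text{optimal clairvoyant loss}}=1+\Theta\Big(\frac{\log^{3/2}N}{N}\Big).
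$$

## V. Conclusion and future work

We determined the value of arrival information in a long homogeneous corridor with a large release period. The saving over a timetable vanishes without advance information and tends to an explicit constant with local schedules. With all schedules it has order $\log^{3/2}N$.

These results let the number of hubs grow before the release period, so they give no numerical guarantee for the three-hub example of [1]. Unequal hubs, time-varying traffic and the leading constant in Theorem 3 are not treated here.

## Appendix A: The cost of a schedule

Set $c=1$, so that $b=\lambda N^2/2$, and let $N$ be large. Constants $C$ depend only on $l$ and the distribution of $X$, unless a subscript shows otherwise. Put $\xi_t^h=X_t^h-\lambda$ and $S^h(t)=\sum_{u=1}^t\xi_u^h$. Beyond the horizon, we continue $\xi$ with fresh independent copies.

A *schedule* gives each hub a set of release times containing $0$ and $T$. Consecutive release times $s<t$ form a *cycle* $(s,t]$ of length $\Delta=t-s$. Every truck takes the first available release at each hub. The *cost* is the total waiting time plus $b$ per cycle. Following a schedule gives a loss no greater than its cost.

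For a release of hub $h<H$ at time $t$, let $t+d^h(t)$ be the first release time of hub $h+1$ at or after $t$. Let $\Lambda^h(t)$ be the number of trucks in this release that reach hub $h+1$. Summing over all hubs, define
$$
\mathcal E=\sum_{\text{cycles}}(\Delta-N)^2,\qquad \mathcal D=\sum_{\text{releases}}d^h(t),\qquad \mathcal V=\sum_{\text{releases}}\Lambda^h(t)d^h(t).
$$
Also put
$$
Z^h(s,t)=\sum_{u=s}^{t-1}\big(S^h(s)-S^h(u)\big),\qquad W^h(s)=Z^h(s,s+N).
$$
The trucks that join during a cycle wait a total of $\lambda\Delta(\Delta-1)/2-Z^h(s,t)$ steps at their first hub. Hence
$$
\text{cost}=\lambda(N-\tfrac12)HT+\frac\lambda2\mathcal E+\mathcal V-\sum_{\text{cycles}}Z^h(s,t). \tag{3}
$$

The variable $W^h(s)$ has mean zero and depends only on arrivals at hub $h$ after step $s$. The definitions give
$$
Z^h(s,s+\Delta)-W^h(s)=-\sum_{y=N}^{\Delta-1}\big(S^h(s+y)-S^h(s)\big), \tag{4}
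$$
where $\sum_{y=N}^{\Delta-1}$ means $-\sum_{y=\Delta}^{N-1}$ if $\Delta<N$. They also give
$$
W^h(s+d)-W^h(s)=N\sum_{u=s+1}^{s+d}\zeta_u^h,\qquad \zeta_u^h=\xi_u^h-\frac1N\sum_{y=u}^{u+N-1}\xi_y^h. \tag{5}
$$

The exponential moment yields constants $v,\theta_0>0$ such that every finitely supported deterministic array $f$ satisfies
$$
\mathrm E e^{\langle\xi,f\rangle}\le e^{v\|f\|_2^2}\quad\text{if }\|f\|_\infty\le\theta_0. \tag{6}
$$
After adjusting the constants, (6) also holds for $\zeta$, because the filter in (5) at most doubles either norm. It holds uniformly in $j$ for the centered numbers of joining trucks with mark at least $j$, since these are bounded in absolute value by $X_t^h+\lambda$.

Let $(f_y)$ be a countable family with $\theta\|f_y\|_\infty\le\theta_0$, where $\theta>0$, and suppose that $\sum_y e^{-\ell(y)}\le1$. Markov's inequality and a union bound show that, with probability at least $1-e^{-z}$,
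$$
\langle\xi,f_y\rangle\le v\theta\|f_y\|_2^2+\frac{\ell(y)+z}{\theta}\quad\text{for all }y. \tag{7}
$$
The same holds for any random array satisfying (6).

## Appendix B: Two bounds for staircases

A *staircase* is an integer sequence $0\le x_1\le\dots\le x_k$.

**Lemma 1.** *Let $\zeta$ be any array satisfying (6), let $\beta>0$, and put*
$$
Q=\sup_{x}\Big(\sum_{h=1}^k\sum_{u=1}^{x_h}\zeta_u^h-\beta x_k\Big)\ge0,
$$
*where $x$ ranges over staircases. For every $z\ge0$, with probability at least $1-e^{-z}$,*
$$
Q\le C_\beta\,k\sqrt{\log 2k}\,(\log 2k+z).
$$
*In particular, $\mathrm EQ\le C_\beta k\log^{3/2}2k$.*

*Proof:* Choose $J$ with $2k\le2^J<4k$. Put $a=J^{-1/2}$ and $\kappa=\lceil J^{3/2}/\varepsilon^2\rceil$, where $\varepsilon\le\min(1,\theta_0)$ is fixed below. Divide row $h$ into cells $(h,y)$, $y\ge1$, of $\kappa$ consecutive times.

*Change of coordinates.* Given a staircase, let $y_h=\lfloor x_h/\kappa\rfloor$. Extend this by $y_h=0$ for $h\le0$ and $y_h=y_k$ for $h>k$. Let $n$ be the least multiple of $2^J$ with $n\ge k+y_k$, so that $\kappa n\le x_k+5k\kappa$. The function
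$$
\phi(i)=\max\{y\ge0:\ y\le y_{i-y}\},\qquad 0\le i\le n,
$$
starts at zero and has increments in $\{0,1\}$.

For a real function $q$ on $\{0,\dots,n\}$, let $I(q)$ be the indicator of the cells with $1\le h\le k$, $h+y\le n$ and $y\le q(h+y)$. Then $I(\phi)$ indicates the cells with $y\le y_h$. Counting on each line $h+y=i$ gives
$$
\|I(q)-I(q')\|_2^2\le\kappa(\|q-q'\|_1+n).
$$

*Approximations.* For $0\le j\le J$, let $\phi_j$ interpolate $\phi$ linearly between the multiples of $2^j$. For $j<J$, the difference $\phi_j-\phi_{j+1}$ consists of tents of half-width $2^j$. Call their signed heights $\alpha_{j,i}$. Let $\alpha_{J,i}$ be the increments of $\phi$ between consecutive multiples of $2^J$.

The increment sequences of the tents and of $\phi_J$ are orthogonal, so $\sum_{j,i}2^{-j}\alpha_{j,i}^2\le n$. Put $w_j=n+a^{-1}\sum_i|\alpha_{j,i}|$. By the Cauchy–Schwarz inequality,
$$
\sum_{j=0}^Jw_j\le n(J+1)+a^{-1}n\sqrt{J+1}\le4nJ. \tag{8}
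$$

Define $q_j$ like $\phi_j$, but first round the node values down to multiples of $a2^j$. Then $\|q_j-q_{j+1}\|_1\le2a2^jw_j$. Write the indicator of the region under the staircase as $f_{-1}+f_0+\dots+f_J$, where $f_J=I(q_J)$ and $f_j=I(q_j)-I(q_{j+1})$ for $0\le j<J$. All entries lie in $\{-1,0,1\}$, and
$$
\|f_{-1}\|_2^2\le3\kappa n,\qquad \|f_j\|_2^2\le\kappa(2a2^jw_j+n),\qquad \|f_J\|_2^2\le\kappa kn .
$$

*Counting.* Give a nonempty integer list $(r_i)$ the weight $\ell=\sum_i(2+|r_i|)$. The sum of $e^{-\ell}$ over all such lists is less than one.

To specify $f_j$ for $j\ge0$, first list the node increments of $q_J$ divided by $a2^J$. Then, for $j'=J-1,\dots,j$, list $(q_{j'}-q_{j'+1})/(a2^{j'})$ at the positive multiples of $2^{j'}$. These numbers are integers. At an old node the entry is $0$ or $1$. Every other entry at level $j'$ has absolute value at most $2+|\alpha_{j',i}|/(a2^{j'})$. The length of the list determines $n$, so the list determines $f_j$. Its weight is at most $4\sum_{j'\ge j}2^{-j'}w_{j'}$.

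To specify $f_{-1}$, give the increments of $(y_h)$ and the remainders of the $x_h$ modulo $\kappa$. This needs weight at most $2n+k\log\kappa$.

*Summation.* Apply (7) at each of the $J+2$ levels, with $z+\log(J+2)$ in place of $z$. Use $\theta=\varepsilon$ for $f_{-1}$ and $\theta=\varepsilon a2^{-j}$ for $f_j$. By (8), with probability at least $1-e^{-z}$, the sum under every staircase is at most
$$
C\varepsilon\kappa n+\frac C\varepsilon\Big(J^{3/2}n+k\log\kappa+k\sqrt J\,\big(z+\log(J+2)\big)\Big).
$$
Since $J^{3/2}/\varepsilon\le\varepsilon\kappa$, this is at most $C\varepsilon x_k+C_\varepsilon k\sqrt J(J+z)$. Choose $\varepsilon$ with $C\varepsilon\le\beta$. The bound on $\mathrm EQ$ follows by integration. ∎

**Lemma 2.** *There is $a_1>0$ with the following property. For all large $J$ and $k=2\cdot4^{J-1}$, there are an integer $D\le CkJ^{3/2}$ and a random staircase with $x_k=D$, determined by $(\xi_u^h)_{h\le k,\,u\le D}$, such that*
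$$
\mathrm E\sum_{h=1}^kS^h(x_h)-\beta_*D\ge a_1kJ^{3/2}.
$$

*Proof:* Let $\delta$ be a positive even integer, and put $\kappa=\delta\lceil3\sqrt J\rceil$ and $D=k\kappa$. Start from $x_h=\kappa h$ for $0\le h\le k$. The expected sum is initially zero.

For $j=J-1,\dots,0$, divide $[0,k]$ into intervals of length $2\cdot4^j$. The current staircase is affine on each. Call an interval *admissible* if its slope is at least $\delta$. On an admissible interval with midpoint $h_0$, consider the tent $\psi(h)=\delta(4^j-|h-h_0|)$. Examine the variables $\xi_u^h$ with
$$
x_h+\delta4^j/2<u\le x_h+\psi(h),
$$
and add $\psi$ to $x$ if their sum $U$ is positive. This preserves monotonicity and both endpoints.

At the start of level $j$, no variable with $x_h<u\le x_h+2\delta4^j$ has been examined. This follows by induction. If the tent is not added, the $\delta4^j/2$ positions just above $x_h$ remain unexamined. If it is added, the $\delta4^j/2$ positions just above $x_h+\psi(h)$ remain unexamined.

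Given the earlier observations, $U$ is therefore a sum of at least $\delta16^j/4$ fresh variables. The rest of the tent has mean zero and is independent of $U$. Comparing second and fourth moments shows that a sum of $n$ copies of $X-\lambda$ has expected positive part at least $a_0\sqrt n$, for a constant $a_0>0$. Each admissible interval thus adds at least $a_0\sqrt\delta\,4^j/2$ to the expected sum.

The increment sequences of the tents are orthogonal. At every stage,
$$
\sum_{h=1}^k(x_h-x_{h-1}-\kappa)^2\le Jk\delta^2 .
$$
On an inadmissible interval, the slope differs from $\kappa$ by at least $2\delta\sqrt J$. Hence at least half of the intervals at each level are admissible. Summing over the levels gives
$$
\mathrm E\sum_hS^h(x_h)-\beta_*D\ge k\Big(\frac{a_0}{8}J\sqrt\delta-4\beta_*\delta\sqrt J\Big).
$$
Take $\delta$ to be the largest even integer not exceeding $(a_0/(64\beta_*))^2J$. ∎

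## Appendix C: Policies that attain the savings

Divide the hubs into blocks $i=0,1,\dots$ of $k$ consecutive hubs. Give block $i$ the nominal release times $s=iD+jN$, $j\in\mathbb Z$. For each block and nominal time, choose a random staircase with $x_k\le D$. The $h$th hub of the block releases at time $s+x_h$.

Use zero offsets in an incomplete last block and in windows $[s,s+D]$ that are not inside the horizon. Clip all release times to $[0,T]$. These boundary changes do not affect the limit in (2).

**Lemma 3.** *Suppose that $D\le N^{1/3}$ and that, away from the boundary, each staircase satisfies*
$$
\mathrm E\sum_{h=1}^k\big(S^{ik+h}(s+x_h)-S^{ik+h}(s)\big)\ge G .
$$
*Then the saving of this policy is at least $(G-\beta_*D)/k-CN^{-1/6}$.*

*Proof:* Every interior cycle has $|\Delta-N|\le D$. Consider a cycle of hub $h$ that starts at $s+x$. By (4) and (5), its value $Z^h$ differs from
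$$
W^h(s)+N\big(S^h(s+x)-S^h(s)\big)
$$
by at most $2D$ times the oscillation of $S^h$ on $[s,s+2N]$. This oscillation has mean at most $C\sqrt N$ by Doob's inequality, and $\mathrm EW^h(s)=0$. The expected sum of the values $Z$, per block and nominal time, is thus at least $NG-CkN^{5/6}$.

Releases with the same index $j$ carry one platoon along the corridor. Its delay $d$ at each hub lies in $[0,2D]$, and its total delay is at most $D(H/k+1)$. At each hub, it collects only trucks that joined in a deterministic window of $N+D$ steps. Its through load $\Lambda$ is therefore bounded by a variable with mean at most $\beta_*(N+D)$ and variance at most $(N+D)\mathrm EX^2\sum_{r\ge1}p^r\le CN$. Consequently,
$$
\mathrm E[\Lambda d]\le\beta_*N\,\mathrm Ed+CN^{5/6}.
$$
Substituting these estimates in (3) proves the lemma. ∎

*Lower bounds in Theorem 2.* Fix $L$. Let $d^*$ be the least maximizer of $A_d-\lambda d/l$ over $0\le d\le L$, and let $\bar d=\mathrm Ed^*$. Then $\mathrm E[A_{d^*}-\lambda d^*]=\gamma_L+\beta_*\bar d$. Take
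$$
k=\lfloor N^{1/4}\rfloor,\qquad D=\lceil k\bar d+k^{2/3}\rceil+L .
$$
Put $x_0=0$. If $x_{h-1}\le D-L$, the $h$th hub of the block computes $d^*$ from its own arrivals after time $s+x_{h-1}$ and sets $x_h=x_{h-1}+d^*$. Otherwise it sets $x_h=x_{h-1}$.

By Chebyshev's inequality, the second case occurs somewhere in the block with probability at most $L^2k^{-1/3}$. Since $x_{h-1}$ is independent of the arrivals at the $h$th hub, Lemma 3 applies with
$$
G=k(1-L^2k^{-1/3})(\gamma_L+\beta_*\bar d).
$$
The saving is at least $\gamma_L-o(1)$.

For $h\ge2$, a hub learns $x_{h-1}$ from the arrival of the platoon, unless no truck of that platoon reaches it. In that case, let it release at time $s+D$. The offsets still form a staircase. They change with probability at most $k(\mathrm E\,l^X)^{N-D}$, so $G$ changes by $o(1)$. This proves the second statement of Theorem 2. Letting $L\to\infty$ gives $\liminf\Gamma_1(N)\ge\gamma_\infty$.

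*Lower bound in Theorem 3.* Take the largest $k=2\cdot4^{J-1}$ with $k\le\min\{K,N^{1/4}\}$. Use the staircase of Lemma 2 for every block and nominal time. This policy belongs to $\Pi_K$, and $D\le N^{1/3}$ for large $N$. By Lemma 3, its saving is at least $a_1J^{3/2}-CN^{-1/6}$. Since $J$ has order $\log\min\{K,N\}$, the bound follows.

## Appendix D: Reduction of arbitrary policies

*Restriction to a box.* Partition the hubs and the times into intervals of length $N^3$. In each resulting box, keep only the trucks that join there. Form a schedule from the policy's nonempty releases and the two ends of the time interval.

Under this schedule, every retained truck leaves each hub of the box no later than under the policy. This remains true if the policy uses partial releases. The box costs therefore sum to at most the original loss plus $b/N^3=o(1)$ per hub and step. The information restrictions carry over to the schedules. It suffices to bound the expected cost of one box, so from now on
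$$
H=T=N^3 .
$$

Insert a release whenever a hub has gone $3N$ steps without one. This also preserves the information restrictions, and it does not increase waiting. Each inserted release costs $b=\frac\lambda8(2N)^2$ and ends a cycle of length $3N$. All notation below refers to the new schedule, in which $\Delta\le3N$ and $d^h(t)\le3N$. By (3),
$$
\lambda(N-\tfrac12)HT-\text{(box cost)}\le\sum_{\text{cycles}}Z^h(s,t)-\mathcal P,\qquad \mathcal P=\frac{3\lambda}8\mathcal E+\mathcal V. \tag{9}
$$

Let $m^h$ be the number of cycles at hub $h$, let $\mathcal E^h$ be their contribution to $\mathcal E$, and put $m=\sum_hm^h$. Summing $N-\Delta\le\sqrt N+(\Delta-N)^2/\sqrt N$ gives
$$
(N-\sqrt N)\,m^h\le T+\mathcal E^h/\sqrt N. \tag{10}
$$

*A likely event.* Put $\omega=\log^2N$. By (6) and a union bound, the following hold together with probability $1-O(N^{-10})$.

- The sum of $\xi$ over any rectangle in $\{1,\dots,H\}\times\{1,\dots,T+3N\}$ with $n$ entries has absolute value at most $\omega\sqrt n$.
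- For every hub, every $j\le H$ and every interval of $\Delta$ steps, at least $\lambda p^j\Delta-\omega\sqrt\Delta$ joining trucks have mark at least $j$.

The pathwise estimates below are made on this event. In particular, $|W^h(s)|\le\omega N^{3/2}$. A quantity is *negligible* if its absolute value is at most $\varepsilon_N(HT+\mathcal P)$, where $\varepsilon_N\to0$ does not depend on the policy.

*Tracks.* Let $(s,t]$ be a cycle of hub $h<H$. If $[s,t)$ contains exactly one release of hub $h+1$, then $(s+d^h(s),\,t+d^h(t)]$ is a cycle of hub $h+1$, and we *link* the two cycles. Each cycle has at most one link in each direction. A *track* is a maximal chain of linked cycles.

Let $F$ count the missing outgoing links at hubs $h<H$ and the missing incoming links at hubs $h>1$. There are at most $F+T$ tracks. The next lemma shows that a broken track costs order $N^2$.

**Lemma 4.** *On the event above, $\mathcal E+N\mathcal D+N^2F\le C\mathcal P$.*

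*Proof:* If a cycle $(s,t]$ has $\Delta\ge N/2$, then $\Lambda^h(t)\ge\lambda pN/3$. Otherwise $Nd^h(t)\le3N^2\le12(\Delta-N)^2$. Hence $N\mathcal D\le3\mathcal V/(\lambda p)+12\mathcal E$.

Suppose that $[s,t)$ contains $\nu\ne1$ releases of hub $h+1$. This accounts for $\nu+1$ missing links. The $\nu$ cycles that start at these releases have total length $\Delta+d^h(t)-d^h(s)$, also when $\nu=0$. Therefore
$$
|\nu-1|N\le\sum|\Delta'-N|+d^h(s)+d^h(t),
$$
where the sum is over these $\nu$ cycles and $(s,t]$. Use $|\nu-1|\ge(\nu+1)/3$ and $|y|\le N/6+3y^2/(2N)$ to obtain
$$
(\nu+1)N^2\le9\sum(\Delta'-N)^2+6N\big(d^h(s)+d^h(t)\big).
$$
Every cycle and every delay occurs in at most two such inequalities. Thus $N^2F\le18\mathcal E+12N\mathcal D$. ∎

Since $N^2T=HT/N$, an error of $o(N^2)$ per track is negligible. Define $\mathcal W=\sum_{\text{cycles}}W^h(s)$.

**Lemma 5.** *The difference $\sum_{\text{cycles}}Z^h(s,t)-\mathcal W$ is negligible.*

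*Proof:* Let $k=\lceil N^{1/3}\rceil$. Cut each track into pieces of $k$ cycles and at most one shorter piece. Consider a piece with $k'\le k$ cycles. Let $D$ be the total delay of its left and right endpoints along its links. Choose a reference cycle in the piece that minimizes $|\Delta-N|$, and call this minimum $\rho$.

In (4), replace the length of each cycle by the reference length. This changes its value by at most $D\omega\sqrt{3N}$. Then replace its starting time by the reference starting time. Each of the $\rho$ summands changes by at most $2\omega\sqrt D$. After both replacements, the sum over the piece consists of $\rho$ rectangle sums, each with at most $3Nk'$ entries. The contribution of the piece is therefore at most
$$
C\omega\big(k'D\sqrt N+k'\rho\sqrt D+\rho\sqrt{Nk'}\big)\le C\omega N^{-1/6}\big(k'\rho^2+ND+kN\big)
$$
in absolute value.

Over all pieces, $\sum k'\rho^2\le\mathcal E$ and $\sum D\le2\mathcal D$. The number of pieces is at most $m/k+F+T$. By (10) and Lemma 4, the total is at most $C\omega N^{-1/6}(HT+\mathcal P)$. ∎

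## Appendix E: Upper bounds in Theorems 1–3

In each case we prove, on an event of probability $1-O(N^{-10})$, an estimate
$$
\mathcal W\le Y_0+Y_++(1-\eta)\mathcal P+\text{negligible}. \tag{11}
$$
Here $\eta>0$ is fixed, $Y_+\ge0$, and $Y_0$ is a mean-zero sum of at most $HT$ values of $W$.

By Lemma 5, the right side of (9) is then at most $Y_0+Y_++o(HT)$ on that event. Both $Y_0$ and $\sum Z$ are bounded in absolute value by $9N^2HT\max|\xi|$, which has $L^2$ norm $O(N^9)$. By the Cauchy–Schwarz inequality, the complementary event contributes $O(N^4)=o(HT)$ to the expectation. Thus (11) bounds the saving by
$$
\mathrm EY_+/(HT)+o(1).
$$

### A. Proof of Theorem 1

For a policy in $\Pi_{\rm on}$, the event that a cycle of hub $h$ starts at $s$ is independent of $W^h(s)$. Hence $\mathrm E\mathcal W=0$, and (11) holds with $Y_0=\mathcal W$ and $Y_+=0$. This gives $\Gamma_{\rm on}\le o(1)$. The timetable gives $\Gamma_{\rm on}\ge0$. ∎

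### B. Upper bound in Theorem 3

By Lemma 4, we can fix $\beta>0$ so small that $2\beta N\mathcal D\le\mathcal P/2$.

*The case $K\le N^{1/3}$.* For $g=1,K+1,2K+1,\dots$ with $g+2K-1\le H$, let $B_g=\{g+K,\dots,g+2K-1\}$. The schedule of hub $g$ is independent of the arrivals in $B_g$. Consequently,
$$
Y_0=\sum_g\ \sum_{(s,t]\text{ at hub }g}\ \sum_{h\in B_g}W^h(s)
$$
has mean zero.

Call a track *complete for $g$* if it passes through all hubs from $g$ to $g+2K-1$. Write $s_h$ for the starting time of its cycle at hub $h$. Then
$$
\mathcal W-Y_0=\sum_g\ \sum_{\text{complete for }g}\ \sum_{h\in B_g}\big(W^h(s_h)-W^h(s_g)\big)+\text{negligible}. \tag{12}
$$
Indeed, an incomplete track that meets these hubs has a missing link there and contributes at most $2K$ omitted terms. Each missing link concerns at most two values of $g$. At most $2K$ hubs lie outside the blocks. So at most $4KF+2KT$ terms are omitted, each bounded by $\omega N^{3/2}$. Their total is negligible, uniformly for $K\le N^{1/3}$.

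Let $Q_{g,s}$ be the variable of Lemma 1 for $\zeta$ on the rows $B_g$ after time $s$. By (5), the innermost sum in (12) is at most
$$
NQ_{g,s_g}+\beta N(s_{g+2K-1}-s_g).
$$
The second terms sum to at most $2\beta N\mathcal D\le\mathcal P/2$.

For each $g$, use this bound only for tracks through the first $\lceil T/(N-\sqrt N)\rceil$ cycles of hub $g$, and let $Y_+$ be the sum of $NQ_{g,s}$ over all these cycles. By independence and Lemma 1,
$$
\mathrm EY_+\le CHT\log^{3/2}2K .
$$
By (10), at most $2\mathcal E/N^{3/2}$ cycles remain over all $g$. Lemma 1 with $z=20\log N$ and a union bound give $\max_{g,s}Q_{g,s}\le CK\log^{3/2}N$ with probability $1-O(N^{-10})$. The terms $NQ_{g,s}$ of the remaining cycles thus sum to at most $CKN^{-1/2}\mathcal E\log^{3/2}N$, which is negligible. This proves (11), and $\Gamma_K\le C\log^{3/2}2K$.

*The case $K>N^{1/3}$.* It suffices to treat $\Pi_\infty$. Let $k=\lceil N/\log^2N\rceil$, and cut the tracks into at most $m/k+F+T$ pieces of at most $k$ cycles. For a piece on hubs $g,\dots,g'$, equation (5) gives
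$$
\sum_{h=g}^{g'}W^h(s_h)=\sum_{h=g}^{g'}W^h(s_g)+N\sum_{h=g}^{g'}\ \sum_{u=s_g+1}^{s_h}\zeta_u^h .
$$

There are at most $N^7$ choices of $(g,g',s_g)$. For each, the first sum has the form $\langle\xi,f\rangle$ with $\|f\|_\infty\le N$ and $\|f\|_2^2\le kN^3$. Apply (7) with $\theta=\sqrt{\log N/(kN^3)}$. With probability $1-O(N^{-10})$, all these sums are at most
$$
C\sqrt{kN^3\log N}\le CkN\log^{3/2}N .
$$
For the second sum, pad the array with zero rows if the piece is short. Apply Lemma 1 with $z=20\log N$ and a union bound. Altogether, with probability $1-O(N^{-10})$, every piece contributes at most $\beta N(s_{g'}-s_g)+CkN\log^{3/2}N$. Hence
$$
\mathcal W\le\beta N\mathcal D+CNm\log^{3/2}N+CkN(F+T)\log^{3/2}N .
$$

The last term is negligible because $kN\log^{3/2}N=O(N^2/\sqrt{\log N})$. By (10), the middle term is at most $CHT\log^{3/2}N$ plus a negligible quantity. Thus (11) holds with $Y_0=0$, and $\Gamma_\infty\le C\log^{3/2}N$. Together with Appendix C, this proves Theorem 3. ∎

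### C. Upper bound in Theorem 2

Fix $0<\beta<\beta_*$. Choose an integer $R$ and $\eta\in(0,1)$ such that
$$
\beta<(1-\eta)^2\lambda\sum_{j=1}^Rp^j .
$$
For $K=1$, equation (12) expresses $\mathcal W-Y_0$, up to a negligible error, as a sum over links. The link from a cycle $(s,t]$ of hub $g$ contributes $W^{g+1}(s+d)-W^{g+1}(s)$, where $d=d^g(s)$.

Call the release at $s$ *full* if the cycle that ends at $s$ is the last of $R$ consecutive linked cycles, each of length at least $(1-\eta)N$. At most
$$
H+R\Big(F+T+\frac{\mathcal E}{\eta^2N^2}\Big)
$$
releases are not full. Each contributes at most $2\omega N^{3/2}$, so their total is negligible.

For a full release, number these $R$ cycles backwards as $j=1,\dots,R$. Every truck that joins during cycle $j$ and has mark at least $j$ is counted in $\Lambda^g(s)$. For large $N$,
$$
\Lambda^g(s)\ge(1-\eta)\lambda N\sum_{j=1}^Rp^j-R\omega\sqrt{3N}\ge\frac{\beta N}{1-\eta}.
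$$
Put
$$
M_{g,s}=\max_{0\le y\le3N}\big(S^{g+1}(s+y)-S^{g+1}(s)-\beta y\big).
$$
By (5), the contribution of a full release is at most
$$
NM_{g,s}+\beta Nd+\omega\sqrt N\,d\ \le\ NM_{g,s}+(1-\eta)\Lambda^g(s)d+\omega\sqrt N\,d .
$$
The middle terms sum to at most $(1-\eta)\mathcal P$, and the last terms have a negligible sum.

Let $Y_+$ be the sum of $NM_{g,s}$ over the first $\lceil T/(N-\sqrt N)\rceil$ cycles of each hub $g<H$. By (10), at most $2\mathcal E/N^{3/2}$ cycles remain. On the event of Appendix D, $M_{g,s}\le\max_y(\omega\sqrt y-\beta y)\le\omega^2/(4\beta)$, so their contribution is negligible. This proves (11).

The schedule of hub $g$ is independent of the arrivals at hub $g+1$. Therefore
$$
\limsup_{N\to\infty}\Gamma_1(N)\le\mathrm E\sup_{d\ge0}\big(A_d-(\lambda+\beta)d\big).
$$
The right side is finite by Kingman's inequality. By dominated convergence, it tends to $\gamma_\infty$ as $\beta\uparrow\beta_*$. Together with Appendix C, this proves Theorem 2. ∎
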